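\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{listings}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label=\textup{(\arabic*)}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\Srv}{\mathcal{S}}
\newcommand{\Pos}{\mathsf{Pos}}
\newcommand{\Lk}{\mathsf{Links}}
\newcommand{\Idle}{\mathsf{Idle}}
\newcommand{\kw}[1]{\mathtt{#1}}

\begin{document}
\pagestyle{plain}

\title{Deciding Equivalence of LLM Workflows with Stateful Agents and Randomized Judges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study whether two workflows for agents built on large language models (LLMs) have the same output distribution, whatever the models do. Workflows may contain loops, variables over an unbounded domain of opaque values, and equality tests. They use two kinds of unknown components. \emph{Services} return values, may keep arbitrary state, and may fail to return. \emph{Judges} return a fresh random Boolean verdict at every call, with an unknown probability that depends only on the arguments. We prove that equivalence is decidable. For a fixed signature and a fixed number of data variables, inequivalent workflows with $N$ control states differ on a test with $N(\log N)^{O(1)}$ service calls, and equivalence can be checked in randomized time polynomial in $N$. The proof shows that a counterexample of length $n$ remains algebraically detectable when its data are replaced by $O(\log^2 n)$ colors. If services are assumed always to return, equivalence is undecidable in general, but remains decidable for workflows that terminate almost surely under every such interpretation.
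\end{abstract}

\section{Introduction}
\label{sec:intro}

An LLM workflow is a small program around large unknown components. Agents write drafts, other models judge them, and the workflow decides who sees what and when to stop. Bollig, F{\"u}gger, and Nowak~\cite{BFN26} gave such workflows a language, ZipperGen, based on message sequence charts (MSCs). They treat every call as opaque and prove that projection to local programs is deadlock-free, whatever the calls return.

This raises the question of how much else can be established without knowing the models. Their planner experiment shows why it matters: several generated workflows passed all static checks, ran to completion, and computed the wrong result. One cannot prove that an opaque model gives good answers. One can, however, ask whether a generated or optimized workflow behaves like a reference workflow \emph{for every model}. This is an equivalence problem for program schemes. It is undecidable when calls are deterministic functions~\cite{LPP70}, and LLM calls add randomness whose distribution is unknown and depends on unbounded data.

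\paragraph{Contributions.}
We show that the problem is decidable under the following reading of opaque calls. Every call that produces values goes to one of finitely many \emph{services}, such as an agent with its context, a tool, or a person. A service may be randomized, may depend on its whole history, and may fail to answer. Conditions may use equality, fair coins, unknown deterministic predicates, and \emph{judges}. A judge answers every call independently, with an unknown probability determined by its arguments. We place no restriction on loops, on the flow of values between services, or on how often stored values are judged.

Our main result (Theorem~\ref{thm:main}) is that equality of output distributions under all such interpretations is decidable. When the signature and the number of data variables are fixed, counterexamples have nearly linear length in the number of control states, and there is a randomized algorithm polynomial in that number.

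The proof bounds a shortest counterexample in terms of its own logarithm. Given one of length $n$, we replace its data by $O(\log^2 n)$ colors without making a certain polynomial vanish. Over these colors the workflows give rise to a finite multitape automaton whose size is polylogarithmic in $n$. A theorem of Harju and Karhum{\"a}ki~\cite{HK91} then yields a counterexample of polylogarithmic length, so $n$ is bounded.

We also determine the role of non-returning calls. If all services are assumed to answer, equivalence is still decidable for almost surely terminating workflows (Theorem~\ref{thm:reliable}), and is undecidable without the termination assumption (Theorem~\ref{thm:undecidable}).

A memoryless text generator is a special case of a service, so equivalence in our sense is sound for it. We do not decide the coarser equivalence in which value-returning calls are \emph{assumed} to be memoryless and identically distributed.

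\paragraph{Related work.}
Work on ZipperGen concerns projection~\cite{BFN26}, runtime monitoring~\cite{Bollig26a}, and parallel regions~\cite{Bollig26b}. Our question draws on two other lines of research.

The first is equivalence of programs and automata. Guarded Kleene algebra with tests and its probabilistic extension~\cite{GKAT,ProbGKAT} have uninterpreted actions but no data variables. Other results treat probabilistic programs over finite types~\cite{MO05}, finite fields~\cite{BJK20}, or integers~\cite{CKKW22,Ma26}, with known operations. Mossel and Peres~\cite{MP05} study finite automata that toss a coin of unknown bias. In our setting every tuple of values has its own unknown coin.

Closest to our work are two theorems on weighted automata. Harju and Karhum{\"a}ki~\cite{HK91} decide multiplicity equivalence for several tapes over finite alphabets, and Worrell~\cite{Worrell13} gives a randomized algorithm. Boja{\'n}czyk, Klin, and Moerman~\cite{BKM21} decide equivalence of weighted register automata with one tape, where weights depend on the equality or order type of the stored values. Workflows need several tapes and registers at once. They also need weights that are rational functions of unknown real parameters of the stored values, so finitely many types no longer determine the weights. Unlike~\cite{BKM21}, we do not treat ordered data.

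The second line is algebraic complexity. We measure polynomials by their rank across a cut, following Nisan~\cite{Nisan91}. Our recursive halving resembles the hitting-set construction of Forbes and Shpilka~\cite{FS13}. The rank bound used in each halving step is due to Forbes, Shpilka, Tzameret, and Wigderson~\cite{FSTW16}, and we include its short proof.

\paragraph{Outline.}
Section~\ref{sec:motivation} gives introductory examples, and Section~\ref{sec:workflows} defines workflows and their equivalence. Section~\ref{sec:automata} introduces block automata and bounds their shortest witnesses. Section~\ref{sec:translation} derives the results on workflows. Section~\ref{sec:example} discusses a further example, and Section~\ref{sec:conclusion} concludes. The appendix contains all proofs. Logarithms are to base~$2$.

\section{Introductory Examples}
\label{sec:motivation}

Listing~\ref{lst:select} selects one of an unbounded number of drafts. The actions \texttt{write} and \texttt{wants\_more} belong to two services, and \texttt{beats} and \texttt{safe} are judges.

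\begin{lstlisting}[caption={Selecting a draft by two votes and a tie-break.},label={lst:select}]
workflow select_draft(task @ Writer) {
    act Writer : draft = write(task)
    msg Writer(draft) -> Editor(best)
    act Editor : ok = safe(best)
    act Client : more = wants_more()
    while more@Client {
        act Writer : draft = write(task)
        msg Writer(draft) -> Editor(new)
        act Editor : u = beats(new, best)
        act Editor : v = beats(new, best)
        if ((u and v) or ((u or v) and coin))@Editor then {
            act Editor : best = new
            act Editor : ok = safe(best)
        } else { epsilon }
        act Client : more = wants_more()
    } exit { epsilon }
    return (best, ok) @ Editor
}
\end{lstlisting}

Suppose a planner proposes a cheaper version, which takes one vote per round and calls \texttt{safe} only once, after the loop. This version is equivalent. If a vote succeeds with probability $a$, two votes with a tie-break succeed with probability $a^2+a(1-a)=a$. Moreover, only the last safety verdict is ever used. The equivalence holds in distribution, and it moves a call across unboundedly many iterations. In contrast, the version with guard \texttt{u and v} is not equivalent, although no deterministic mock of the judges can tell it from the original.

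Small domains can hide a difference as well. Take $c+1$ drafts, which a judge approves with probabilities $a_0,\ldots,a_c$. For every pair $i<j$, pick one of the two drafts by a coin toss and submit it to the judge. Let $P$ return $\top$ if all submissions are approved and the later draft was picked an even number of times. Let $Q$ do the same for an odd number. The probabilities of $\top$ differ by
\[
2^{-\binom{c+1}{2}}\prod_{i<j}(a_i-a_j).
\]
No interpretation with only $c$ values separates $P$ from $Q$. Our main technical task is to limit cancellations of this kind when the number of drafts is unbounded but only a few are stored at a time.

\section{Workflows and Their Equivalence}
\label{sec:workflows}

We use the global workflows of~\cite{BFN26}, make their conditions explicit, and give them a probabilistic semantics.

\subsection{Syntax}

There are two types, \emph{data} and \emph{Boolean}. A \emph{signature} fixes a finite set $\Srv$ of services and finitely many \emph{action symbols} $f$, each with argument types, result types, and a service. It also fixes finitely many \emph{test symbols} $g$, each taking $r_g\ge0$ data arguments and declared to be a \emph{predicate} or a \emph{judge}. Finally, it fixes the types of the input tuple and of the returned tuple.

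\begin{definition}[Abstract Syntax]
Conditions and workflows are generated by
\begin{align*}
c ::={}& \top \mid b \mid x=y \mid g(\vec x) \mid \kw{coin} \mid \neg c \mid c\wedge c\\
P ::={}& \varepsilon \mid \kw{msg}\ A(\vec x)\to B(\vec y) \mid \kw{act}\ A:\vec y=f(\vec x)
 \mid \kw{act}\ A:y=x \mid \kw{act}\ A:b=c \mid{}\\
 & P;P \mid \kw{if}\ c@A\ \kw{then}\ P\ \kw{else}\ P \mid \kw{while}\ c@A\ \kw{do}\ P\ \kw{exit}\ P
\end{align*}
where $A,B$ are lifelines and $b$ is a Boolean variable. A workflow also declares its input variables and returned variables. We assume that it is well typed, that variables are assigned before they are read, and that the targets of a statement are distinct.
\end{definition}

Opaque constants can be supplied as inputs, and counters with a fixed bound can be stored in Boolean variables. Conditions are evaluated from left to right with short-circuiting. A \emph{control state} is a program point, possibly inside a condition, together with a valuation of the Boolean variables.

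\subsection{Semantics}

Fix a domain $D$ of data values. A \emph{query} $q$ is an action symbol with a tuple of argument values. An \emph{answer} $a$ to it is a tuple of values of the result types. A \emph{call} is a pair $(q,a)$, and a \emph{history} of a service is a finite word of calls to that service.

\begin{definition}[Interpretation]
A \emph{test structure} $J$ consists of a nonempty countable set $D$ and a function $J_g\colon D^{r_g}\to[0,1]$ for each test symbol $g$, with values in $\{0,1\}$ if $g$ is a predicate. A \emph{strategy} $\sigma_s$ for a service $s$ maps each history and query to a subprobability distribution on answers. An \emph{interpretation} $I=(J,\vec d,\sigma)$ consists of a test structure, an input tuple, and a strategy for each service. It is \emph{reliable} if all these distributions have total mass~$1$.
\end{definition}

A workflow is executed statement by statement, and a message copies values. Each evaluation of $g(\vec x)$ independently yields $\top$ with the probability that $J_g$ assigns to the current values of $\vec x$. Each evaluation of $\kw{coin}$ yields $\top$ with probability $1/2$. A call draws its answer from the strategy of its service, and the missing mass is the probability that it never returns.

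A \emph{run} is a terminating execution. Its \emph{outcome} is the returned tuple, and its \emph{transcript} is the tuple $\tau=(\tau_s)_{s\in\Srv}$ of histories. We write $|\tau|$ for the total number of calls. The \emph{test weight} of a run is the product of the probabilities of its test and coin results. Let $W_P(\tau,o)$ be the sum of the test weights of the runs with transcript $\tau$ and outcome $o$. It depends on $J$ and $\vec d$, but not on $\sigma$. Let $\sigma_s[h]$ be the product of the probabilities that $\sigma_s$ gives to the successive answers in $h$, and put $\sigma[\tau]=\prod_s\sigma_s[\tau_s]$. The probability of outcome $o$ is then
\begin{equation}
\label{eq:prob}
\Pr\nolimits_P^I(o)=\sum_\tau W_P(\tau,o)\,\sigma[\tau].
\end{equation}

\begin{definition}[Equivalence]
Workflows $P$ and $Q$ over the same signature are \emph{equivalent}, written $P\equiv Q$, if $\Pr_P^I=\Pr_Q^I$ for every interpretation $I$.
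\end{definition}

Lifelines play no role in this definition. If each service is called from one lifeline only, the probability of a run does not depend on how its MSC is linearized, and projection preserves complete MSCs up to control messages~\cite{BFN26}. This is why we work with global workflows throughout.

The strategy with \emph{script} $u$ answers $a$ to $q$ after history $h$ if $h\cdot(q,a)$ is a prefix of $u$, and gives no answer otherwise. Using the scripts $\tau_s$ in~\eqref{eq:prob} shows that $W_P(\tau,o)\le1$.

\begin{lemma}[Transcripts]
\label{lem:transcripts}
If $W_P(\tau,o)\ne W_Q(\tau,o)$ for some $J$ and $\vec d$, then $P$ and $Q$ are distinguished by $J$, $\vec d$, and scripts with at most $|\tau|$ calls in total. Hence $P\equiv Q$ if and only if $W_P=W_Q$ for all $J$ and $\vec d$.
\end{lemma}

\section{Block Automata}
\label{sec:automata}

By Lemma~\ref{lem:transcripts}, a workflow can be viewed as a device that reads one tape per service. Block automata describe such devices symbolically. They read only finite labels, group positions into blocks that stand for equal values, and produce a rational function of the unknown probabilities.

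\subsection{Syntax and Semantics}

Fix $p\ge1$ tapes, $k\ge1$ registers, a finite set $\Lambda$ of labels, and finitely many \emph{kernel symbols} $g$ with arities $r_g$. There is a variable $X_{g,\vec\imath}$ for every $g$ and every $r_g$-tuple $\vec\imath$ of registers. A \emph{weight} is a quotient of two polynomials over $\Rat$ in these variables, where the denominator has no zero in the open cube in which all variables lie in $(0,1)$.

\begin{definition}[Block Automaton]
A \emph{block automaton} has finitely many states, a rational initial weight for each state, a set of final states, and a finite family of transitions. A transition has a source, a target, a tape, a label, a weight, and an operation $\kw{open}(i)$ or $\kw{join}(i)$ for a register $i$. The \emph{size} of the automaton is the maximum of $2$, the numbers of states and transitions, the arities, and the total degrees of all numerators and denominators.
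\end{definition}

A \emph{shape} is a tuple $\lambda\in(\Lambda^*)^p$. Its set of positions is $\Pos(\lambda)=\{(s,j)\mid 1\le s\le p,\ 1\le j\le|\lambda_s|\}$, and its \emph{length} is $|\lambda|=|\Pos(\lambda)|$.

\begin{definition}[Coefficients]
A run of a block automaton $\Aut$ on $\lambda$ is a sequence of consecutive transitions that reads every tape completely from left to right, one position per transition, and ends in a final state. Registers are initially empty. On reading position $v$, the operation $\kw{open}(i)$ starts a new block with $v$ and stores it in register $i$, replacing the previous content. The operation $\kw{join}(i)$ adds $v$ to the block in register $i$, which must be nonempty. The run thus builds a partition of $\Pos(\lambda)$.

After each operation, all registers mentioned in the weight of the transition must be nonempty, and we replace each $X_{g,\vec\imath}$ by a variable $X_{g,\vec B}$, where $\vec B$ lists the blocks in the registers $\vec\imath$. A block keeps its identity as it grows. The weight of the run is the product of these weights and the initial weight of its first state. The \emph{coefficient} $\Aut(\lambda,\pi)$ is the sum of the weights of the runs on $\lambda$ that build the partition $\pi$. We call $\Aut$ \emph{zero} if all its coefficients are the zero rational function.
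\end{definition}

A block that has left its register never returns. We use this fact repeatedly.

\subsection{Short Witnesses}

\begin{theorem}[Short Witnesses]
\label{thm:short}
Let $\Aut$ be a nonzero block automaton with $p$ tapes, $k$ registers, $m$ states, and size $S$. Then $\Aut(\lambda,\pi)\ne0$ for some $\lambda$ and $\pi$ with
\[
|\lambda|\le c_{k,p}\;m\,(\log S)^{2k(p+1)},
\]
where $c_{k,p}$ is computable from $k$ and $p$.
\end{theorem}

We reduce this to the following known result on finite alphabets. A \emph{weighted multitape automaton} has rational initial, transition, and final weights, and each transition reads one letter from one tape. Its value on a tuple of words is the sum, over all runs, of the products of the weights.

\begin{proposition}[Harju and Karhum{\"a}ki~\cite{HK91}]
\label{prop:hk}
If a weighted multitape automaton with $M$ states has a nonzero value, then it has a nonzero value on a tuple of total length less than $M$.
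\end{proposition}

Applying the proposition directly to a witness of length $n$ gives nothing. Storing $k$ of its blocks can take $n^k$ states, so the resulting bound exceeds $n$. The key lemma allows us to store much less.

\begin{lemma}[Few Values]
\label{lem:few}
Let $G(\xi_1,\ldots,\xi_n)$ be a nonzero polynomial over a field, and let $w\ge1$. Suppose that, for every $1\le i<n$, $G$ is a sum of at most $w$ products $A(\xi_1,\ldots,\xi_i)\,B(\xi_{i+1},\ldots,\xi_n)$. Then the variables can be partitioned into at most $1+\lceil\log n\rceil\log w$ classes such that $G$ remains nonzero when the variables of each class are identified.
\end{lemma}

Different runs interleave the tapes differently, so there is no common order in which they meet the variables. However, all runs traverse each single tape in the same order. We can therefore apply the lemma to one tape at a time.

\begin{definition}[Sweep]
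\label{def:sweep}
Fix a shape and a set of variables, each \emph{anchored} at a different position. A \emph{sweep} is a finite acyclic multigraph with initial and final vertices. Every vertex \emph{holds} a set of variables. Every edge reads a position and carries a polynomial over $\Rat$ in the variables held by its two endpoints. Initial and final vertices carry polynomials in the variables they hold. Every \emph{full path}, from an initial to a final vertex, must satisfy the following:
\begin{enumerate}
\item it reads every position exactly once, and each tape from left to right;
\item the vertices holding a given variable form a contiguous part of the path, which contains the vertex entered when the anchor of that variable is read.
\end{enumerate}
The \emph{value} of the sweep is the sum, over all full paths, of the product of the polynomials along the path.
\end{definition}

\begin{lemma}[Sweep Lemma]
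\label{lem:sweep}
Consider a sweep over a shape of length $n\ge1$ with $p$ tapes. Suppose that it has $V$ vertices, each holding at most $K$ variables, and that the total degrees along every full path add up to at most $\Delta$. If its value is nonzero, then it is nonzero at a rational point with at most
\[
p\,\bigl(1+\lceil\log n\rceil\log\bigl(V(\Delta+1)^K\bigr)\bigr)
\]
distinct coordinates.
\end{lemma}

Theorem~\ref{thm:short} uses this lemma twice. First, we give each block one variable and interpolate the unknown probabilities by polynomials in these variables. The lemma then provides a few colors that suffice to evaluate the weights. Second, we give each position one variable and use these to keep different partitions from canceling. In both cases $V$ and $\Delta$ are polynomial in $nS$, so $O(\log^2(nS))$ colors suffice for fixed $k$ and $p$. An automaton that stores only colors is finite, and Proposition~\ref{prop:hk} applies to it.

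\section{From Workflows to Block Automata}
\label{sec:translation}

\subsection{Translation}

Three features of workflows have no direct counterpart in block automata. A workflow can observe that two values differ, whereas a block automaton can only declare them equal. We remove disequalities by inclusion--exclusion. A workflow can also loop over tests without making a call. We sum such loops into rational functions. Finally, these functions may be wrong when a probability is $0$ or $1$. The automaton therefore guesses which probabilities are extreme and marks its guesses with further kernel symbols.

\begin{lemma}[Translation]
\label{lem:translation}
From workflows $P$ and $Q$ over the same signature, one can compute a block automaton $\Aut$ such that:
\begin{enumerate}
\item $\Aut$ is zero if and only if $P\equiv Q$;
\item if $\Aut(\lambda,\pi)\ne0$, then $P$ and $Q$ are distinguished by an interpretation with $|D|\le|\lambda|$ and with scripts of at most $|\lambda|$ calls in total.
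\end{enumerate}
Fix the signature and the number of data variables, and let $P$ and $Q$ have $N$ control states together. Then $\Aut$ has $O(1)$ tapes, registers, labels, and kernel symbols, has $O(N)$ states and size $N^{O(1)}$, and is computable in time $N^{O(1)}$.
\end{lemma}

\subsection{Decidability}

\begin{theorem}[Decidability of Equivalence]
\label{thm:main}
It is decidable, given a signature and workflows $P$ and $Q$ over it, whether $P\equiv Q$. Moreover, for a fixed signature and a fixed number of data variables, the following hold for workflows with $N\ge2$ control states together:
\begin{enumerate}
\item If $P\not\equiv Q$, then they are distinguished by an interpretation with scripted services in which the domain size and the total script length are at most $N(\log N)^{O(1)}$, up to a constant factor.
\item There is a randomized algorithm with running time $N^{O(1)}$ that always accepts if $P\equiv Q$, and otherwise rejects with probability at least $1/2$.
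\end{enumerate}
\end{theorem}

Note that $N$ may be exponential in the number of Boolean variables.

\subsection{Reliable Services}

When a call may fail to return, every call is observable, even one whose result is ignored. If services always answer, a final unused call can be dropped, so more workflows become equivalent. The next result treats this case. It needs a termination assumption, as does the correctness theorem in~\cite{BFN26}.

\begin{theorem}[Reliable Services]
\label{thm:reliable}
There is an algorithm that, given $P$ and $Q$, answers \emph{same} or \emph{different}, such that:
\begin{enumerate}
\item if it answers \emph{different}, then $\Pr_P^I\ne\Pr_Q^I$ for some reliable $I$;
\item if it answers \emph{same}, then $\Pr_P^I=\Pr_Q^I$ for every reliable $I$ under which both workflows terminate almost surely.
\end{enumerate}
In particular, it decides equivalence over reliable interpretations for workflows that terminate almost surely under all of them.
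\end{theorem}

The termination assumption cannot be removed.

\begin{theorem}[Undecidability without Termination]
\label{thm:undecidable}
It is undecidable whether $\Pr_P^I=\Pr_Q^I$ for all reliable $I$. This holds already for $Q=\varepsilon$ and workflows $P$ with two services, four data variables, binary predicates, and coins.
\end{theorem}

\section{Example: Removing Position Bias}
\label{sec:example}

A judge may favor whichever draft it is shown first. Listing~\ref{lst:debias} asks in both orders until the two verdicts name the same winner.

\begin{lstlisting}[caption={Comparing two drafts in both orders.},label={lst:debias}]
act Editor : u = beats(x, y)
act Editor : v = beats(y, x)
while ((u and v) or (not u and not v))@Editor {
    act Editor : u = beats(x, y)
    act Editor : v = beats(y, x)
} exit { epsilon }
\end{lstlisting}

Let $a$ and $b$ be the probabilities of $\top$ for the two orders. For $a,b\in(0,1)$, the fragment ends with $u=\top$ with probability
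\[
\frac{a(1-b)}{a(1-b)+(1-a)b}.
\]
This is a typical weight of the block automaton. If the fragment replaces the vote in Listing~\ref{lst:select}, coefficients become sums of products of such weights over unboundedly many pairs of drafts.

The example also shows why extreme probabilities need separate treatment. If $x$ and $y$ hold the same draft, the weight simplifies to $1/2$. The fragment is nevertheless not equivalent to a coin toss, since it loops forever when $a=b\in\{0,1\}$. The translation detects this difference.

Assumptions about a judge can often be programmed. For instance, pick $x$ or $y$ by a coin toss and repeat until a unary judge $g$ approves the pick. Unless both probabilities are zero, this selects $x$ with the Bradley--Terry probability $J_g(x)/(J_g(x)+J_g(y))$. Substituting this loop for \texttt{beats} lets Theorem~\ref{thm:main} decide equivalence for judges of that form.

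\section{Conclusion}
\label{sec:conclusion}

We showed that equality of output distributions can be decided without knowing the models, for workflows over stateful, possibly non-returning services and memoryless Boolean judges. A planner may therefore rewrite such a workflow freely, and the result can be checked against the original before it runs. For services that always answer, the same holds under almost sure termination, and the problem is undecidable otherwise.

The main remaining case is that of memoryless, identically distributed generators that may fail to return. Their calls can be permuted, so they have no canonical order along a tape, and the Sweep Lemma does not apply. We also leave open the exact complexity when the number of data variables is part of the input.

\clearpage
\appendix
\section{Proofs}

We write $[\,\cdot\,]$ for the indicator of a statement.

\subsection{Proof of Lemma~\ref{lem:transcripts} (Transcripts)}

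Keep $J$, $\vec d$, and $o$ fixed, and choose $\tau$ with $W_P(\tau,o)\ne W_Q(\tau,o)$ and $|\tau|$ minimal. Give service $s$ the script $\tau_s$. Then $\sigma[\tau']$ is $1$ if $\tau'$ is a componentwise prefix of $\tau$, and $0$ otherwise. By~\eqref{eq:prob} and minimality, the probabilities of $o$ differ by $W_P(\tau,o)-W_Q(\tau,o)\ne0$. Conversely, if $W_P=W_Q$ for all $J$ and $\vec d$, then $P\equiv Q$ by~\eqref{eq:prob}.
\qed

\subsection{Proof of Proposition~\ref{prop:hk}}

The result is stated for multiplicities in~\cite{HK91,Worrell13}. We recall the argument of~\cite{HK91} to show that it covers rational weights. The monoid algebra $\Rat[\Sigma_1^*\times\cdots\times\Sigma_p^*]$ embeds in a division ring, because a direct product of free groups can be ordered and the Malcev--Neumann series over an ordered group form a division ring~\cite{Neumann49}. Let $T$ be the transition matrix over this algebra, and let $\alpha$ and $\gamma$ be the initial row and the final column. The coefficients of $\alpha T^j\gamma$ are the values on the tuples of total length $j$. The left span of $\alpha,\alpha T,\ldots,\alpha T^j$ has dimension at most $M$, and it stays constant once it fails to grow. Hence every $\alpha T^j$ is a left linear combination of $\alpha,\ldots,\alpha T^{M-1}$. If $\alpha T^j\gamma=0$ for all $j<M$, the same therefore holds for all $j$.
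\qed

\subsection{Proof of Lemma~\ref{lem:few} (Few Values)}

We first recall the leading-diagonal argument of~\cite{FSTW16}.

\begin{lemma}[Rank of Multiples]
\label{lem:rank}
Let $H(a_1,\ldots,a_r,b_1,\ldots,b_r)$ be a nonzero polynomial over a field that vanishes under each single substitution $b_j:=a_j$. If $H$ is a sum of $w$ products $A(\vec a)B(\vec b)$, then $w\ge2^r$.
\end{lemma}

\begin{proof}
Write $H=\sum c_{\alpha,\beta}\,a^\alpha b^\beta$. The matrix $(c_{\alpha,\beta})$ has rank at most $w$. Let $\delta$ be the lexicographically largest vector $\alpha+\beta$ with $c_{\alpha,\beta}\ne0$, and let $E=\{\alpha\mid c_{\alpha,\delta-\alpha}\ne0\}$. For $\alpha,\alpha'\in E$, the entry $c_{\alpha,\delta-\alpha'}$ can be nonzero only if $\alpha\le\alpha'$ lexicographically. These entries form a triangular submatrix with nonzero diagonal, so $w\ge|E|$.

The substitution $b_j:=a_j$ preserves the vector $\alpha+\beta$ of every monomial. It therefore annihilates the part of $H$ with $\alpha+\beta=\delta$. Consequently, the nonzero polynomial $h=\sum_{\alpha\in E}c_{\alpha,\delta-\alpha}\,a^\alpha$ vanishes under each substitution $a_j:=1$.

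Such a polynomial has at least $2^r$ monomials, by induction on $r$. This is clear for $r=0$. For $r>0$, write $h=\sum_i a_r^i\,h_i(a_1,\ldots,a_{r-1})$. Each $h_i$ vanishes under $a_j:=1$ for $j<r$. Since $\sum_i h_i=0$, at least two of the $h_i$ are nonzero, and each of them has at least $2^{r-1}$ monomials.
\qed
\end{proof}

We prove Lemma~\ref{lem:few} in rounds. After round $j$, the indices $1,\ldots,n$ are divided into consecutive intervals of length $2^j$, the last one possibly shorter. Variables have been identified only within intervals, each interval has at most $1+j\log w$ classes, and the polynomial is nonzero. This holds for $j=0$.

In the next round we merge adjacent intervals in pairs, one pair at a time. Let $a_1,\ldots,a_c$ and $b_1,\ldots,b_{c'}$ be the class variables of the two intervals. No class crosses the boundary between them. Hence the current polynomial is a sum of at most $w$ products in which the first factor contains no $b_i$ and the second contains no $a_i$.

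Choose an inclusion-maximal set $T\subseteq\{1,\ldots,\min(c,c')\}$ such that substituting $b_i:=a_i$ for all $i\in T$ leaves a nonzero polynomial $H$. Let $U$ be the complement of $T$ in this range. Regard $H$ as a polynomial in the variables $a_i,b_i$ with $i\in U$, over the field of rational functions in all other variables. It is still a sum of at most $w$ products of the required form. By maximality, it vanishes under $b_i:=a_i$ for each $i\in U$. Lemma~\ref{lem:rank} gives $|U|\le\log w$.

The merged interval has $c+c'-|T|=\max(c,c')+|U|$ classes, which maintains the invariant. After $\lceil\log n\rceil$ rounds one interval remains.
\qed

\subsection{Proof of Lemma~\ref{lem:sweep} (Sweep Lemma)}

Let $G$ be the value of the sweep and put $w=V(\Delta+1)^K$. Discard all vertices and edges that lie on no full path. Fix a position $(s,i)$. Call a variable \emph{early} if it is anchored at $(s,j)$ with $j\le i$, and \emph{late} if it is anchored at $(s,j)$ with $j>i$.

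Cut every full path at the vertex $z$ that it enters when reading $(s,i)$. This gives $G=\sum_z A_zB_z$. Here $A_z$ sums over the paths from an initial vertex to $z$ whose last edge reads $(s,i)$, and $B_z$ sums over the paths from $z$ to a final vertex. Any such prefix followed by any such suffix is a full path.

Suppose that a late variable occurs in $A_z$. It is then held somewhere on a prefix ending in $z$. On any full path extending this prefix, its anchor is read after $z$. By contiguity, $z$ holds it. Symmetrically, every early variable that occurs in $B_z$ is held by $z$.

Expand $A_z$ in the late variables held by $z$, and $B_z$ in the early variables held by $z$:
\[
A_zB_z=\Bigl(\sum_\mu \mu\,A_{z,\mu}\Bigr)\Bigl(\sum_\nu \nu\,B_{z,\nu}\Bigr)
=\sum_{\mu,\nu}(\nu A_{z,\mu})(\mu B_{z,\nu}).
\]
There are at most $(\Delta+1)^K$ pairs of monomials $\mu,\nu$. Thus $G$ is a sum of at most $w$ products in which the first factor has no late variable and the second has no early variable.

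Now treat the tapes in turn. For tape $s$, order its variables by their anchors and apply Lemma~\ref{lem:few} over the field of rational functions in the remaining variables. Identifications already made on other tapes preserve the decompositions above. In the end we have a nonzero polynomial over $\Rat$ in at most $p(1+\lceil\log n\rceil\log w)$ variables, and we choose a rational point where it does not vanish.
\qed

\subsection{Proof of Theorem~\ref{thm:short} (Short Witnesses)}
\label{app:short}

Choose a nonzero coefficient $F=\Aut(\lambda,\pi)$ with $n=|\lambda|$ minimal. We may assume $n\ge1$. All implicit constants below are computable from $k$ and $p$.

\paragraph{Step 1: coloring the blocks.}
We first describe the runs that build $\pi$ by an acyclic graph. A vertex consists of a state, the number of positions read on each tape, and a block of $\pi$ or the mark ``empty'' for each register. An edge is a transition that reads the next position $v$ of its tape. If $v$ lies in the block $B$, then $\kw{open}(i)$ is allowed exactly when no other position of $B$ has been read, and $\kw{join}(i)$ is allowed exactly when register $i$ contains $B$. Initial vertices have read nothing and have empty registers. Final vertices have read everything and are in a final state. Full paths correspond to the runs that build $\pi$. The graph has $V_0\le m(n+1)^{p+k}$ vertices and $E_0\le SV_0$ edges.

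Choose a rational point $x^0$ of the open cube with $F(x^0)\ne0$. Give the blocks distinct numbers $\xi^0_B\in\{1,\ldots,n\}$. For every kernel symbol $g$, interpolation gives a polynomial $\kappa_g$ over $\Rat$ in $r_g$ variables, of degree less than $n$ in each, with
\[
\kappa_g(\xi^0_{B_1},\ldots,\xi^0_{B_{r_g}})=x^0_{g,\vec B}-\tfrac12
\qquad\text{for all }\vec B.
\]
Its total degree is at most $Sn$. With a variable $\xi_B$ for each block and a further variable $t$, put
\[
x_{g,\vec B}(t,\xi)=\tfrac12+t\,\kappa_g(\xi_{B_1},\ldots,\xi_{B_{r_g}}).
\]
No denominator vanishes at the center of the cube. Under this substitution, every weight therefore becomes a power series in $t$. Its coefficient of $t^j$ is a polynomial in $\xi$ of total degree at most $jSn$.

Consider $f(t)=F(x(t,\xi^0))$. For $0\le t\le1$ the point $x(t,\xi^0)$ lies in the open cube, and $f(1)\ne0$. Multiply $f$ by the denominators of all $E_0$ edges. Since a path uses each edge at most once, the result is a nonzero polynomial in $t$ of degree at most $SE_0$. Hence $f$ has a nonzero Taylor coefficient at $0$ of some order $e\le SE_0$. Let $G(\xi)$ be the coefficient of $t^e$ in $F(x(t,\xi))$. Then $G(\xi^0)\ne0$.

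The polynomial $G$ is the value of a sweep. Extend the vertices of our graph by a counter in $\{0,\ldots,e\}$, equal to $0$ at initial vertices and $e$ at final vertices. An edge may increase the counter by any $j\ge0$, and then carries the coefficient of $t^j$ in its weight. Initial vertices carry the initial weights, and final vertices carry~$1$. Anchor $\xi_B$ at some position of $B$, and let a vertex hold the variables of the blocks in its registers. A block is in a register just after any of its positions is read, and it never returns after leaving. So Definition~\ref{def:sweep} is satisfied, with $V=V_0(e+1)$, $K=k$, and $\Delta=eSn$.

By Lemma~\ref{lem:sweep}, $G(\xi^1)\ne0$ for a point $\xi^1$ whose coordinates form a set $C\subseteq\Rat$ with $|C|=O(\log^2(nS))$. Also $|C|\le n$. The function $t\mapsto F(x(t,\xi^1))$ is rational, regular at $0$, and not identically zero. Fix a small rational $t\ne0$ at which it is nonzero and for which all the numbers
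\[
j_g(\vec c)=\tfrac12+t\,\kappa_g(\vec c),\qquad \vec c\in C^{r_g},
\]
lie in $(0,1)$.

For any shape $\lambda'$, say that a map $\chi'\colon\Pos(\lambda')\to C$ \emph{fits} a partition $\pi'$ if it is constant on every block. In that case, write $\Aut(\lambda',\pi')_{\chi'}$ for the value of the coefficient at $X_{g,\vec B}=j_g(\chi'(\vec B))$. Put $\chi(v)=\xi^1_B$ for $v\in B\in\pi$. We have shown that $\Aut(\lambda,\pi)_\chi\ne0$.

\paragraph{Step 2: coloring the positions.}
For a partition $\pi'$, let $\Lk(\pi')$ contain the following pairs $(u,v)$ of positions in a common block:
\begin{itemize}
\item $v$ is the next position of that block after $u$ on the same tape;
\item $u$ and $v$ are the last positions of that block on tapes $s$ and $s'$, where $s<s'$.
\end{itemize}
The blocks are the connected components of these links. Different partitions of $\Pos(\lambda)$ thus have different sets of links, and the polynomial
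\[
\sum_{\pi':\ \chi\text{ fits }\pi'}\Aut(\lambda,\pi')_\chi\prod_{(u,v)\in\Lk(\pi')}Y_{u,v}
\]
is nonzero. Choose rational values $Y^0_{u,v}$ at which it does not vanish. Number the positions $1,\ldots,n$, and interpolate a polynomial $\kappa$ in two variables, of degree less than $n$ in each, with $\kappa(u,v)=Y^0_{u,v}$. For any $\lambda'$ and $\chi'$, and with a variable $\eta_v$ for each position, define
\begin{equation}
\label{eq:links}
H(\lambda',\chi',\eta)=\sum_{\pi':\ \chi'\text{ fits }\pi'}\Aut(\lambda',\pi')_{\chi'}\prod_{(u,v)\in\Lk(\pi')}\kappa(\eta_u,\eta_v).
\end{equation}
Then $H(\lambda,\chi,\eta)$ is a nonzero polynomial in $\eta$.

Expression~\eqref{eq:links} is computed by the following \emph{link simulation} of $\Aut$. For each nonempty register, store the color in $C$ of its block. For each such register and each tape, also record the last position of the block read on that tape so far, if there is one. The \emph{closing factor} of a register is the product of $\kappa(\eta_u,\eta_v)$ over its recorded positions $u,v$ on tapes $s<s'$. It is $1$ for an empty register. When position $v$ is read, proceed as follows:
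\begin{itemize}
\item For $\kw{open}(i)$, multiply by the closing factor of register $i$. Then clear the register, store the color of $v$, and record $v$.
\item For $\kw{join}(i)$, require that $v$ has the stored color. If register $i$ records a position $u$ on the tape of $v$, multiply by $\kappa(\eta_u,\eta_v)$. Then record $v$ for this tape.
\end{itemize}
In both cases, also multiply by the weight of the transition, evaluated at the stored colors through the numbers $j_g$. At the end, multiply by the closing factors of all registers. The simulation follows exactly the runs whose partition is fitted by the coloring, and it contributes one factor for each link.

On $(\lambda,\chi)$, the configurations of the simulation, together with the numbers of positions read, form a sweep. The variable $\eta_v$ is anchored at $v$ and is held while $v$ is recorded. We may take $V\le m(n+1)^{p+k+kp}$, $K=kp$, and $\Delta=2n^3$. By Lemma~\ref{lem:sweep}, $H(\lambda,\chi,\eta^1)\ne0$ for a point $\eta^1$ whose coordinates form a set $C'\subseteq\Rat$ with $|C'|=O(\log^2(nS))$.

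\paragraph{Step 3: shortening.}
Let $L=\max(|C|,|C'|)$. Run the link simulation on tapes over the finite alphabet $\Lambda\times C\times C'$. In place of each recorded position, store the third component of its letter. This is a weighted multitape automaton with at most
\[
M=m\,(L+1)^{k(p+1)}
\]
states, and its value on $(\lambda',\chi',\eta')$ is $H(\lambda',\chi',\eta')$. It is nonzero on $(\lambda,\chi,\eta^1)$. By Proposition~\ref{prop:hk}, it is nonzero on an input with $|\lambda'|<M$. By~\eqref{eq:links}, some coefficient $\Aut(\lambda',\pi')$ is then nonzero. Minimality of $n$ gives
\[
n<m\,\bigl(c_1\log^2(nS)\bigr)^{k(p+1)}
\]
for a constant $c_1$. Since $m\le S$, it follows that $\log(nS)\le2\log S+O(1+\log\log(nS))$. Hence $\log(nS)=O(\log S)$. Substituting this into the displayed inequality proves the theorem.
\qed

\subsection{Proof of Lemma~\ref{lem:translation} (Translation)}

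\paragraph{Step 1: register machines.}
We use one tape per service and one further tape. A call is written as a header position followed by one position for each data argument and each data result. The header label contains the action symbol and all Boolean arguments and results. The other positions have a neutral label. The further tape holds two formal calls: the first has the input tuple as its answer, and the second has the outcome as its argument. A shape $\lambda$ of this form, together with a \emph{filling} $\varphi\colon\Pos(\lambda)\to D$, encodes a triple $(\vec d,\tau,o)$. Values at header positions are ignored.

We turn $P$ into a finite machine that reads $(\lambda,\varphi)$. It has $k$ registers, one more than the maximal number of data variables of $P$ and $Q$. Occupied registers always contain pairwise distinct values. The machine has three kinds of states:
\begin{itemize}
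\item A \emph{read state} reads the next position of a specified tape. Its value is either \emph{old}, that is, equal to the content of an occupied register $i$, or \emph{new}. A new value is stored in a register specified by the state. The successor is a partial function of the label and of the case ``old $i$'' or ``new''.
\item A \emph{test state} tosses a coin or applies a test symbol to occupied registers, and branches on the result.
\item A \emph{final state} has no successor.
\end{itemize}
The machine state contains the control state of $P$, the set of occupied registers, a map from assigned data variables to registers, and the progress within the current call. Copies and equality tests use only this map. Such steps, and Boolean steps, are represented as coin tosses with two equal successors. At a call, the machine reads its encoding, checks the action symbol and the arguments, and takes over the results. It stores a new value in a register to which no variable points. It begins and ends with the two formal calls.

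Let $M_P(J,\lambda,\varphi)$ be the probability of reaching a final state with all tapes completely read. By construction, this is $W_P(\tau,o)$ for $J$ and $\vec d$ if $(\lambda,\varphi)$ encodes $(\vec d,\tau,o)$, and $0$ if $\lambda$ is not of the required form. Define $M_Q$ likewise.

\paragraph{Step 2: removing disequalities.}
Fix $\lambda$. Consider the paths through the state graph of a machine that read $\lambda$ and end in a final state. A path specifies all test results and all cases ``old $i$'' or ``new''. At each point it also determines the position $u_i$ last stored in each occupied register $i$. The value $M_P(J,\lambda,\varphi)$ is the sum over these paths of their test weight, multiplied by the indicator that all specified cases are correct for $\varphi$.

This indicator is a product with one factor for each position $v$, namely
\[
[\varphi(v)=\varphi(u_i)]\quad\text{for ``old $i$''},\qquad
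1-\sum_{i\text{ occupied}}[\varphi(v)=\varphi(u_i)]\quad\text{for ``new''}.
\]
Indeed, as long as all earlier cases are correct, the registers hold distinct values and the factor is the indicator of the current case. At the first incorrect case the factor is therefore $0$.

Expanding the product annotates every new read either as \emph{free}, with sign $+$ and no constraint, or as \emph{alias $i$}, with sign $-$ and constraint $\varphi(v)=\varphi(u_i)$. In both cases $v$ is stored as before. The expansion converges absolutely: there are finitely many sequences of annotated reads, and for each of them the test weights sum to at most~$1$. An annotated path imposes only equalities. They generate a partition of $\Pos(\lambda)$.

For a partition $\pi$ and a test structure $K$ whose domain is the set of blocks, let $E_\pi(K)$ be the signed sum of the test weights of the annotated paths with partition $\pi$. Paths of the machine for $Q$ are counted with an additional minus sign. We obtain
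\begin{equation}
\label{eq:moebius}
M_P(J,\lambda,\varphi)-M_Q(J,\lambda,\varphi)=\sum_{\pi}E_\pi(J\circ\varphi),
\end{equation}
where $\pi$ ranges over the partitions on whose blocks $\varphi$ is constant, and $J\circ\varphi$ is the test structure induced on these blocks.

If all $E_\pi$ vanish identically, the machines agree on $\lambda$. Otherwise choose $\pi$ with as many blocks as possible such that $E_\pi(K)\ne0$ for some $K$. Take $J=K$, and let $\varphi$ map every position to its block. The sum in~\eqref{eq:moebius} then ranges over the refinements of $\pi$, and only $\pi$ contributes. So the machines differ on $\lambda$, over a domain of size at most $|\lambda|$.

\paragraph{Step 3: types.}
An \emph{atom} is a test symbol applied to a tuple of blocks. In $K$, it has \emph{type} $0$, $1$, or $\ast$, according as its probability is $0$, $1$, or some $x\in(0,1)$. Predicate atoms never have type $\ast$. For an assignment $\theta$ of types to all atoms, let $E_{\pi,\theta}(\vec x)$ be $E_\pi$ as a function of the probabilities of the atoms of type $\ast$.

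We introduce three kernel symbols for each judge, giving each judge atom variables $x,y,z$. We introduce one kernel symbol for each predicate, giving each predicate atom a variable $z$. The \emph{marker} of a judge atom is $y$, $(1-y)z$, or $(1-y)(1-z)$ for type $\ast$, $1$, or $0$. The marker of a predicate atom is $z$ or $1-z$ for type $1$ or $0$. The possible markers of an atom sum to $1$ and are linearly independent. Hence the products $\mu_\theta$ of the markers of all atoms are linearly independent polynomials in $\vec y,\vec z$. Therefore $E_\pi$ vanishes for all $K$ if and only if
\begin{equation}
\label{eq:types}
\sum_\theta\mu_\theta(\vec y,\vec z)\,E_{\pi,\theta}(\vec x)
\end{equation}
vanishes on the open cube.

\paragraph{Step 4: the automaton.}
We construct $\Aut$ so that $\Aut(\lambda,\pi)$ is~\eqref{eq:types}. It has $k$ block registers. A state consists of a read or final state of one of the two machines, the set of nonempty block registers, a map $\rho$ from occupied machine registers to these, and a table of types for the atoms over the stored blocks. The two starting states, with empty registers and tables, have initial weights $1$ and $-1$. All other initial weights are $0$. A transition has three parts.

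First, it performs one annotated read and contributes its sign. For ``old $i$'' and ``alias $i$'', its operation is $\kw{join}(\rho(i))$. If an alias read stores into machine register $j$, it sets $\rho(j):=\rho(i)$. A free read into machine register $j$ opens the least block register to which no other machine register is mapped, and lets $\rho(j)$ point to it. The resulting partition is the one generated by the equality constraints.

Second, it deletes the table entries of a replaced block, if any. It guesses a type for each atom over the stored blocks that has no entry, and contributes the corresponding markers. Nullary atoms are guessed in the first transition. Since blocks never return, no atom is guessed twice, and every atom has an entry whenever it is tested.

Third, it chooses the next read or final state, and contributes the probability of arriving there through test states. We check that this probability is a weight. Given the table, the test states form a finite Markov chain whose steps have probabilities $0$, $1$, $1/2$, $x$, or $1-x$. Its graph of positive steps is the same at every point of the open cube. Keep the test states from which a read or final state is reachable in this graph, and let $T(\vec x)$ be the transition matrix among them. These states are transient, so $\det(\mathrm{Id}-T(\vec x))\ne0$ throughout the open cube. By Cramer's rule, each arrival probability is a quotient with this denominator, and both degrees are at most the number of machine states.

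Fix a sequence of annotated reads, together with the read and final states visited. For each $\theta$, the total test weight of the paths with this sequence is the product of the arrival probabilities. It depends only on the types that $\Aut$ guesses along the sequence. The markers of all other atoms sum to $1$. Summing over the sequences with partition $\pi$ shows that $\Aut(\lambda,\pi)$ equals~\eqref{eq:types}.

Thus all coefficients on $\lambda$ vanish exactly when the machines agree on $\lambda$ for all $J$ and $\varphi$. Lemma~\ref{lem:transcripts} gives item~(1). Together with the last paragraph of Step~2, it also gives item~(2), since $\lambda$ encodes at most $|\lambda|$ calls.

For a fixed signature and a fixed number of data variables, everything added to the control state has constantly many values. Hence $\Aut$ has $O(N)$ states, $O(N^2)$ transitions, and degrees $O(N)$. The determinants have constantly many variables and can be computed in polynomial time by interpolation.
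\qed

\subsection{Proof of Theorem~\ref{thm:main} (Decidability of Equivalence)}

Compute $\Aut$ by Lemma~\ref{lem:translation}, and an integer bound $n_0$ by Theorem~\ref{thm:short}. There are finitely many pairs $(\lambda,\pi)$ with $|\lambda|\le n_0$. Each coefficient is an explicit rational function over $\Rat$ and can be tested for zero. This decides equivalence. For fixed parameters, $n_0=O(N(\log N)^{O(1)})$, and item~(1) follows from Lemma~\ref{lem:translation}(2).

For item~(2), take the colors $C=\{1,\ldots,n_0\}$. Use indeterminates $X_{g,\vec c}$ in place of the numbers $j_g(\vec c)$ of Appendix~\ref{app:short}, and further indeterminates $Y_{u,v}$ and $Z_{v,\ell,c}$. Writing $\lambda(v)$ for the label at $v$, put
\[
\Phi=\sum_{|\lambda|\le n_0}\ \sum_{\chi\colon\Pos(\lambda)\to C}\ \prod_v Z_{v,\lambda(v),\chi(v)}
\sum_{\pi:\ \chi\text{ fits }\pi}\Aut(\lambda,\pi)_\chi\prod_{(u,v)\in\Lk(\pi)}Y_{u,v}.
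\]
The monomial in $Z$ determines $\lambda$ and $\chi$, and the monomial in $Y$ then determines $\pi$. If $\chi$ gives distinct colors to distinct blocks, $\Aut(\lambda,\pi)_\chi$ is just a renaming of $\Aut(\lambda,\pi)$. Hence $\Phi=0$ if and only if $\Aut$ is zero.

The link simulation, choosing the label and color of each position as it goes, expresses $\Phi$ as a sum over the paths of an acyclic graph of size $N^{O(1)}$. Multiplying by the denominators of all edges gives a polynomial of degree at most some $d=N^{O(1)}$, with $d\ge1$. These denominators have no zero in the open cube. Choose all indeterminates independently and uniformly from $\{1/R,\ldots,(R/2)/R\}$, where $R$ is the least power of $2$ with $R\ge4d$. Evaluate $\Phi$ exactly by dynamic programming. All numbers have polynomially many bits. If $\Phi\ne0$, the result is nonzero with probability at least $1/2$ by the Schwartz--Zippel lemma~\cite{Schwartz80}.
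\qed

\subsection{Proof of Theorem~\ref{thm:reliable} (Reliable Services)}

\paragraph{Default answers.}
Consider a finite domain $D$ with a distinguished element $d_0$. The \emph{default answer} to a query has $d_0$ in all data components and $\bot$ in all Boolean components. Let $\Idle$ be the set of calls with default answer. A history is \emph{reduced} if it is empty or its last call is not idle. For a nonempty history $u$, let $u^\circ$ be $u$ with its last answer replaced by the default. Define
\begin{align*}
\beta(h,u)&=[h\in u\cdot\Idle^*]-[u\ne\varepsilon\text{ and }h\in u^\circ\cdot\Idle^*],\\
\widetilde W_P(\tau,o)&=\sum_{\tau'}W_P(\tau',o)\prod_s\beta(\tau'_s,\tau_s).
\end{align*}
If $u$ is not reduced, then $\beta(h,u)=0$. The series converges absolutely. Indeed, for fixed histories $u_s$, the sum of $W_P(\tau',o)$ over all $\tau'$ with $\tau'_s\in u_s\cdot\Idle^*$ is at most $1$. To see this, apply~\eqref{eq:prob} to services that follow $u_s$ and then answer by default.

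For a reliable strategy we have
\begin{equation}
\label{eq:telescope}
\sigma_s[h]=\sum_u\beta(h,u)\,\sigma_s[u].
\end{equation}
To check this, write $h$ as a reduced history $h_0$ followed by $j$ idle calls. Let $h_i$ be $h_0$ followed by the first $i$ of them. The first indicator contributes $\sum_{i=0}^j\sigma_s[h_i]$. The second selects, for each $i\ge1$, the histories obtained from $h_i$ by choosing its last answer arbitrarily. By reliability, their values sum to $\sigma_s[h_{i-1}]$. The difference is $\sigma_s[h_j]$.

Call an interpretation \emph{eventually idle} if its domain is finite, it is reliable, and all services answer by default after all sufficiently long histories. Then only finitely many tuples $\tau$ of reduced histories have $\sigma[\tau]\ne0$. Equations~\eqref{eq:prob} and~\eqref{eq:telescope} give
\begin{equation}
\label{eq:idle}
\Pr\nolimits_P^I(o)=\sum_\tau\widetilde W_P(\tau,o)\,\sigma[\tau].
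\end{equation}
The algorithm answers \emph{same} if $\widetilde W_P=\widetilde W_Q$ for all finite test structures, inputs, and choices of $d_0$. Otherwise it answers \emph{different}.

\paragraph{Effectiveness.}
We construct workflows $P^+$ and $P^-$ on a single lifeline, with $d_0$ as an additional input. They simulate $P$ and keep a parity bit, initially even, and a flag for each service. At the start, one coin per service decides whether it is \emph{off}. A call to a service that is off is replaced by assigning the default answer. Any other call is performed, and then two coins select one of four continuations:
\begin{itemize}
\item continue normally;
\item switch the service off;
\item switch the service off, overwrite the results by the default, and flip the parity;
\item loop forever.
\end{itemize}
At the end, $P^+$ loops forever unless all services are off and the parity is even. The workflow $P^-$ does the same with odd parity.

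In a run with transcript $\tau$, service $s$ is off from the start if $\tau_s$ is empty. Otherwise it is switched off at the last call of $\tau_s$. The two ways of doing so correspond to the two indicators in $\beta$. Hence
\[
W_{P^+}(\tau,o)-W_{P^-}(\tau,o)=2^{-|\Srv|}\,4^{-|\tau|}\,\widetilde W_P(\tau,o).
\]
Let $R_1$ choose between $P^+$ and $Q^-$ by a coin, and let $R_2$ choose between $Q^+$ and $P^-$. A transcript weight depends only on the finitely many values in the input and the transcript, so finite test structures suffice in Lemma~\ref{lem:transcripts}. The answer is therefore \emph{same} exactly when $R_1\equiv R_2$, which is decidable by Theorem~\ref{thm:main}.

\paragraph{Item (1).}
Fix $J$, $\vec d$, $d_0$, and $o$ for which there is a difference. Choose $\tau$ of minimal length with $\widetilde W_P(\tau,o)\ne\widetilde W_Q(\tau,o)$. Let service $s$ follow $\tau_s$ as long as the queries match, and answer by default from the first deviation on or once $\tau_s$ is exhausted. This interpretation is eventually idle. For reduced $u$, the value $\sigma_s[u]$ is $1$ if $u$ is a prefix of $\tau_s$, and $0$ otherwise. By~\eqref{eq:idle} and minimality, the probabilities of $o$ differ.

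\paragraph{Item (2).}
By~\eqref{eq:idle}, $P$ and $Q$ agree on all eventually idle interpretations. Let $I$ be reliable, suppose that both workflows terminate almost surely under $I$, and let $\delta>0$. For each workflow, choose a finite set of runs of total probability at least $1-\delta$. Let $D'\subseteq D$ be a nonempty finite set containing the inputs and all values in these runs, and pick $d_0\in D'$. Let $n$ exceed the lengths of their transcripts.

Define $I'$ by restricting the test structure to $D'$. After histories shorter than $n$, keep the probabilities of the answers over $D'$ and add the remaining mass to the default answer. After all other histories, answer by default. Then $I'$ is eventually idle, and every chosen run is at least as likely under $I'$ as under $I$.

Let $r$ be the probability under $I$ of the chosen runs of $P$ with outcome $o$. Both $\Pr_P^I(o)$ and $\Pr_P^{I'}(o)$ lie in $[r,r+\delta]$. The same argument applies to $Q$. Since the workflows agree on $I'$, we get $|\Pr_P^I(o)-\Pr_Q^I(o)|\le2\delta$. As $\delta$ was arbitrary, they agree on $I$.
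\qed

\subsection{Proof of Theorem~\ref{thm:undecidable} (Undecidability without Termination)}

It is undecidable whether a finite set of Wang tiles $t_1,\ldots,t_m$ tiles the plane~\cite{Berger66}. By compactness, this is equivalent to tiling $\mathbb N^2$, and to tiling all finite squares.

Take binary predicates $g_1,\ldots,g_m$. Let $\mathit{tile}(a,b)$ be $t_j$ for the least $j$ such that $g_j(a,b)$ holds, and $t_m$ if there is none. Let $\mathit{match}$ be the condition that $\mathit{tile}(a',b)$ fits to the right of $\mathit{tile}(a,b)$ and that $\mathit{tile}(a,b')$ fits above it. Let $f_1$ and $f_2$ belong to different services. On inputs $a,b$, the workflow $P$ runs on one lifeline as follows and returns the empty tuple:
\begin{align*}
&a'=f_1(a);\ b'=f_2(b);\\
&\kw{while}\ \mathit{match}\ \kw{do}\\
&\qquad\kw{if}\ \kw{coin}\ \kw{then}\ (a=a';\ a'=f_1(a))\ \kw{else}\ (b=b';\ b'=f_2(b))\\
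&\kw{exit}\ \varepsilon
\end{align*}
It agrees with $\varepsilon$ on an interpretation exactly when it terminates almost surely.

Suppose that a tiling of $\mathbb N^2$ exists. Take $D=\mathbb N$ and inputs $0,0$. Let both services compute the successor, and let the predicates describe the tiling. Then $P$ never terminates.

Suppose that no tiling exists, and let $I$ be reliable. The queries to each service depend only on the input and on its own earlier answers. We may therefore draw the two value sequences $a_0,a_1,\ldots$ and $b_0,b_1,\ldots$ in advance, independently of the coins. The workflow then performs a random walk on $\mathbb N^2$, moving right or up, and checks the assignment $(i,j)\mapsto\mathit{tile}(a_i,b_j)$ at every point it visits.

Some square, of side $\ell$, cannot be tiled. So, from every point, a point where $\mathit{match}$ fails is reachable in at most $2\ell$ steps. Whatever has happened so far, the workflow stops within $2\ell$ further iterations with probability at least $2^{-2\ell}$. Hence it terminates almost surely.
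\qed

\end{document}
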